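\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\va}{\mathbf a}
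\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\eps}{\varepsilon}

\title{Inference-Time Alignment without a Condition Number:\\ Minimax Optimal Posterior Sampling via Sequential Doob's Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference-time alignment steers a frozen diffusion model toward a tilted distribution by adding a learned guidance to its score. Existing guarantees for learning the guidance grow with the condition number $\kappa$ of the tilt, which in Bayesian inverse problems is exponential in the signal-to-noise ratio. We introduce sequential Doob's matching, which replaces $\kappa$ by its logarithm. The method refits the guidance along a Brownian bridge of noisier copies of the measurement, using a one-sided regression loss on path space. Consider any reference sampler, any bounded black-box forward operator with Gaussian noise, and any guidance class of pseudo-dimension $D$ that approximates the intermediate posteriors. We prove that $\widetilde O(\cC^2D/\eps)$ evaluations of the operator give total variation error $\eps$ on average over the measurement. Here $\cC\le8\,\E\log\kappa$ is the capacity of the measurement channel. No log-concavity, mixing, smoothness or lower bound on mode weights is assumed. We also prove that, up to logarithmic factors, no algorithm can use fewer evaluations or fewer rounds. Methods that train only on reference samples need exponentially many evaluations, and so does every method at a worst-case measurement.
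\end{abstract}

\section{Introduction}\label{sec:intro}

Pre-trained diffusion models \citep{Song21} are a standard source of priors for inverse problems \citep{Chung23}. Given a measurement $y=\cA(X)+\sigma\xi$, one wants to sample the posterior, which is the output law of the model tilted by the likelihood $w$. Inference-time alignment does this with the score network frozen. By Doob's $h$-transform, it suffices to add a guidance term to the score. The statistical problem is to learn this term without access to posterior samples.

\citet{Chang26} learn the guidance by gradient-regularized regression of $w$ on noised reference samples, and prove end-to-end convergence rates. Related estimators are analyzed by \citet{Guo26}, \citet{Sahu26} and \citet{Suchkov26}. All of them draw their training data from the reference process. The bounds of \citet{Chang26} are polynomial in the condition number $\kappa=\sup w/\inf w$. For $m$ measurements with a fixed signal-to-noise ratio per coordinate, $\kappa$ is exponential in $m$. Moreover, rejection sampling already produces an exact draw from at most $\kappa$ reference samples on average. The existing theory therefore does not reach the regime in which guidance is most needed.

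A natural remedy is to approach the target in small steps and to train each guidance on samples produced by the previous one. This idea underlies the cross-entropy method \citep{Rubinstein04}, sequential neural posterior estimation \citep{Papamakarios16}, and recent iterative schemes for diffusion models \citep{Denker25,Blessing25,Pachebat25,Chemaou26}. Its difficulty is that a region of negligible mass, dropped at one step, may carry most of the mass later. It is never sampled again, so no training loss reveals the mistake. Accordingly, the error bound of \citet[Theorem 6.2]{Chemaou26} is exponential in the total tilt. Polynomial guarantees for annealed samplers rely on geometry, such as log-concavity \citep{Xun25}, or local mixing together with a lower bound on mode weights \citep{Lee24}. Some assumption is needed, because posterior sampling is intractable in general \citep{Gupta24}.

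We ask whether the usual assumption of learning theory is enough: \emph{if a small network can represent the guidance, can the guidance be learned at polynomial cost?} We show that the answer is yes for typical measurements and no for worst-case measurements, and we determine the optimal cost.

\subsection{Contributions}

Let $\cC=m\log\{1+R^2/(m\sigma^2)\}$, where $R$ bounds the range of $\cA$.
\begin{enumerate}[label=(\roman*)]
\item We introduce \emph{sequential Doob's matching}. It uses values of $\cA$ but no derivatives, and it needs no posterior samples. Each round solves one regression problem, which is convex for linear guidance classes.
\item We prove that the errors of successive rounds add up and are not amplified (Theorem~\ref{thm:main}). If a class of pseudo-dimension $D$ approximates the intermediate posteriors, then $\widetilde O(\cC)$ rounds and $\widetilde O(\cC^2D/\eps)$ evaluations give expected error $\eps$. A polynomial bound on the $\chi^2$ approximation error already gives polynomial cost. In the setting of \citet{Chang26}, we obtain an end-to-end bound in which no term is multiplied by $\kappa$, including the reference score error (Theorem~\ref{thm:end}).
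\item We prove matching lower bounds for all algorithms (Theorem~\ref{thm:lower}). One needs $\widetilde\Omega(\cC^2D/\eps)$ evaluations, and $\widetilde\Omega(\cC)$ rounds if the cost is polynomial. One round requires $e^{\Omega(\cC)}$ evaluations. This applies to regression on reference samples and to amortized training on simulated pairs \citep{Denker24}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:anneal} constructs the annealing path, and Section~\ref{sec:method} gives the loss and the algorithm. Section~\ref{sec:analysis} states the upper and lower bounds. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $u_+=\max(u,0)$. We set $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\Hel^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $\TV^2\le\Hel^2\le\KL$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of the logarithms of $2+\cC$, $D$, $1/\eps$ and the slack parameter $M$ introduced below. Suprema and near-minimizers over the guidance class are assumed measurable.

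\section{Preliminaries}\label{sec:prelim}

\subsection{Reference and guided samplers}

Fix a horizon $T$, an early-stopping time $T_0$ and a number of steps $J$. Put $\tau=(T-T_0)/J$ and $t_j=j\tau$. Given a pre-trained score $\hat s$ and a guidance $g$, the exponential integrator starts from $z_0\sim\cN(0,I_d)$ and iterates
\begin{equation}\label{eq:sampler}
z_{j+1}=e^\tau z_j+2(e^\tau-1)\{\hat s(t_j,z_j)+g(t_j,z_j)\}+\sqrt{e^{2\tau}-1}\,\xi_j ,
\end{equation}
with independent $\xi_j\sim\cN(0,I_d)$. Let $\PP^g$ be the law of the path $\omega=(z_0,\dots,z_J)$, and let $\PP=\PP^0$ be the reference law. The output is $X(\omega)=\Psi(z_J)$ for a fixed post-processing map $\Psi$, such as truncation and scaling. The density $L_g=d\PP^g/d\PP$ is explicit:
\begin{equation}\label{eq:girsanov}
\log L_g(\omega)=\sum_{j=0}^{J-1}\Big\{c_\tau\langle g(t_j,z_j),\zeta_j\rangle-\frac{c_\tau^2}{2}|g(t_j,z_j)|^2\Big\},
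\qquad c_\tau=\frac{2(e^\tau-1)}{\sqrt{e^{2\tau}-1}} .
\end{equation}
Here $\zeta_j$ is the noise that produces the $j$-th step of $\omega$ when $g=0$.

Outside Section~\ref{sec:end}, the upper bounds use only two facts: we can sample from $\PP^g$, and we can evaluate $L_g>0$ on any path. They hold for every family with these properties, including guided diffusions in continuous time.

\subsection{Problem setup}

Let $\cA:\R^d\to\R^m$ be a measurable operator that we can evaluate at points of our choice. Write $\va(\omega)=\cA(X(\omega))$. We assume throughout that $|\va-\va_0|\le R$ for some $\va_0\in\R^m$ and a known $R>0$. The measurement is
\begin{equation}\label{eq:model}
y=\va(\omega^\star)+\sigma\xi,\qquad\omega^\star\sim\PP,\quad\xi\sim\cN(0,I_m)\ \text{independent}.
\end{equation}
Section~\ref{sec:end} treats signals drawn from the data distribution instead. The target is the posterior path law
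\[
\QQ(d\omega)\propto w(\omega)\,\PP(d\omega),\qquad w=\exp\{-|y-\va|^2/(2\sigma^2)\}.
\]
A total variation bound for paths implies the same bound for outputs. We measure cost by the number of evaluations of $\cA$. For our algorithm, this equals the number of simulated paths.

We call
\[
\cC=m\log\Big(1+\frac{R^2}{m\sigma^2}\Big)
\]
the \emph{capacity}. It is twice the Shannon capacity of the Gaussian channel with power $R^2$. To compare it with $\kappa=\sup w/\inf w$, take $R$ to be the diameter of the range of $\va$. Then
\[
\E(\log\kappa\mid\omega^\star)\ge\sup_{\omega}\E\Big\{\log\frac{w(\omega^\star)}{w(\omega)}\Bigm|\omega^\star\Big\}
=\sup_\omega\frac{|\va(\omega)-\va(\omega^\star)|^2}{2\sigma^2}\ge\frac{R^2}{8\sigma^2},
\]
so $\cC\le R^2/\sigma^2\le8\,\E\log\kappa$.

\section{Annealing along a Martingale of Posteriors}\label{sec:anneal}

\subsection{Limitations of tempering}

The usual annealing path tilts the reference by $w^\beta$, with $\beta$ increasing from $0$ to $1$. This path can amplify errors exponentially, even for typical measurements. Let $X\sim\cN(0,I_{m+1})$, $\sigma=1$ and $\cA(x)=(x_1,\dots,x_m)\one\{x_{m+1}>0\}$. After tilting by $w^\beta$, the half-space $\{x_{m+1}>0\}$ has log-odds
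\[
\frac{\beta^2|y|^2}{2(1+\beta)}-\frac m2\log(1+\beta).
\]
The signal lies in this half-space with probability $1/2$, and then $|y|^2/m\to2$. The log-odds are then about $-0.06m$ at $\beta=1/3$ and about $0.15m$ at $\beta=1$. A sampler that drops the half-space at $\beta=1/3$ makes an exponentially small error at that step and loses almost all of the target.

\subsection{A bridge of measurements}

We anneal by adding noise to the measurement, as \citet{Xun25} do for Langevin dynamics. The resulting path is a stochastic localization process \citep{Eldan13,ElAlaoui22}, and is analogous to the data tempering of \citet{Chopin02}.

Fix an integer $\ell\ge1$, which will control failure probabilities. Put $m'=m+2\ell$ and
\begin{equation}\label{eq:schedule}
K=\Big\lceil128\,\ell m'\log\Big(1+\frac{R^2}{m'\sigma^2}\Big)\Big\rceil,\qquad
s_k=\frac{m'}{R^2}\Big\{\Big(1+\frac{R^2}{m'\sigma^2}\Big)^{k/K}-1\Big\}.
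\end{equation}
Thus $s_0=0$, $s_K=\sigma^{-2}$ and $K\le1+384\,\ell^2\cC$. Set $Y_K=y/\sigma^2$, and for $k=K,\dots,1$ draw
\begin{equation}\label{eq:bridge}
Y_{k-1}\sim\cN\Big(\frac{s_{k-1}}{s_k}Y_k,\ s_{k-1}\Big(1-\frac{s_{k-1}}{s_k}\Big)I_m\Big).
\end{equation}
The intermediate targets are
\[
w_k=\exp\Big(\langle Y_k,\va\rangle-\frac{s_k}2|\va|^2\Big),\qquad
Z_k=\int w_k\,d\PP,\qquad W_k=\frac{w_k}{Z_k},\qquad d\QQ_k=W_k\,d\PP .
\]
They satisfy $\QQ_0=\PP$ and $\QQ_K=\QQ$.

Round $k$ of our algorithm uses $Y_k$, the result of the previous round, and fresh random seeds. It does not look at $Y_{k+1},\dots,Y_K$. Let $\cH_k$ be the $\sigma$-field generated by $Y_1,\dots,Y_k$ and the seeds of the first $k$ rounds. Let $\cH_k^-$ be generated by $\cH_{k-1}$ and $Y_k$.

\begin{proposition}[Lost mass is not amplified]\label{prop:bayes}
The conditional law of $\omega^\star$ given $\cH_k^-$, or given $\cH_k$, is $\QQ_k$. In particular, $\E\,\QQ(A)=\E\,\QQ_k(A)$ for every $\cH_k$-measurable random set $A$ of paths.
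\end{proposition}

\begin{proposition}[Consecutive targets are close]\label{prop:step}
For $1\le k\le K$,
\[
\Pr\{W_k(\omega^\star)>e\,W_{k-1}(\omega^\star)\}\le2e^{-\ell}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:anneal}.

\section{Sequential Doob's Matching}\label{sec:method}

\subsection{A one-sided matching objective}

Proposition~\ref{prop:bayes} controls what the annealing path does to old errors. We must also control what refitting does to them. The training paths miss part of the target, so a density estimator fitted to them is misspecified. A generic oracle inequality would multiply the old error by a constant in each round, which is again exponential in $K$.

We avoid this by fitting an inequality. The exact Doob transform for a target $W\,d\PP$ has density $W$ on every path. Since $L_g$ and $W$ both integrate to one, $L_g=W$ is equivalent to $L_g\ge W$. We relax this to $ML_g\ge W$ for a slack parameter $M\ge1$. A pointwise inequality remains true on any subset of paths, so lost mass does not make it harder to satisfy.

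Let $\varrho$ be either the hinge loss $\varrho(u)=u_+$ or the ramp loss $\varrho(u)=\min(u_+,1)$. For a guidance class $\cG$, define the approximation error of a path law $Q$ by
\[
\app_M(Q)=\inf_{g\in\cG}\int\varrho\Big(\log\frac{dQ}{d\PP^g}-\log M\Big)\,dQ .
\]

\begin{proposition}[Approximation error]\label{prop:app}
For both losses,
\[
\app_M(Q)\le\inf_{g\in\cG}\frac{1+\chi^2(Q\|\PP^g)}{M},\qquad\text{and}\qquad
\app_M(Q)\le\inf_{g\in\cG}\KL(Q\|\PP^g)\quad\text{if }M\ge e .
\]
For the ramp loss, $\app_4(Q)\le4\inf_g\Hel^2(Q,\PP^g)$ and $\app_1(Q)\le2\inf_g\TV(Q,\PP^g)$.
\end{proposition}

The proof is in Appendix~\ref{app:method}. The objective is a one-sided version of the moment loss of \citet{Nusken21} and of trajectory balance \citep{Malkin22}. The tail of $dQ/d\PP^g$ is the notion of coverage studied by \citet{Chen25}, and enforcing an inequality at sampled points is the scenario approach of \citet{Calafiore06}.

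\subsection{A summary of the procedure}

Algorithm~\ref{alg} estimates $Z_k$ within a constant factor, thins paths from the previous sampler, and fits the inequality on the paths that remain. Its last step is approximate rejection sampling \citep{Block23}. We have not optimized the constants.

\begin{algorithm}[ht]
\caption{Sequential Doob's matching}\label{alg}
\KwIn{Measurement $y$, operator $\cA$, guidance class $\cG$, parameters $M$, $n$, $\ell$.}
Generate $Y_K,\dots,Y_1$ by \eqref{eq:bridge}, and set $g_0=0$.\\
\For{$k=1,\dots,K$}{
\emph{Normalize.} Draw $8\ell+1$ blocks of $\lceil4000M\rceil$ paths from $\PP^{g_{k-1}}$. Let $\hat Z_k$ be the median of the block averages of $w_k/L_{g_{k-1}}$.\\
\emph{Thin.} Draw $n$ more paths $\omega_i$ from $\PP^{g_{k-1}}$. Keep each independently with probability $\min\{1,\,w_k/(120M\hat Z_kL_{g_{k-1}})\}$, evaluated at $\omega_i$.\\
\emph{Fit.} Choose $g_k\in\cG$ to minimize, within an additive error of $1$,
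\[
\sum_{i\ \mathrm{kept}}\varrho\Big(\log\frac{w_k(\omega_i)}{2M\hat Z_k}-\log L_g(\omega_i)\Big).
\]
}
\emph{Generate.} Draw up to $\lceil960M\ell\rceil$ paths from $\PP^{g_K}$, accepting each with probability $\min\{1,\,w_K/(120M\hat Z_KL_{g_K})\}$.\\
\Return the first accepted path, or the last path drawn if none is accepted.
\end{algorithm}

By \eqref{eq:girsanov}, $-\log L_g$ is a convex quadratic function of $g$. With the hinge loss and a linear class, the fit is therefore a convex program. For neural networks, we assume as \citet{Chang26} do that the empirical risk can be minimized.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Assumptions}

Both assumptions concern the guidance class.

\begin{assumption}[Complexity]\label{as:dim}
The class $\{\log L_g:g\in\cG\}$ has pseudo-dimension at most $D$, where $D\ge1$. That is, the sets $\{(\omega,t):\log L_g(\omega)>t\}$ form a class of VC dimension at most $D$.
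\end{assumption}

For a linear class with $S$ coefficients, $\log L_g$ is a quadratic polynomial in the coefficients, so $D\lesssim S$. For a ReLU or ReQU architecture with $S$ weights and depth $L$, the counting argument of \citet[Theorem 7]{Bartlett19}, applied to all $J$ states of each path, gives $D\lesssim SL\{L+\log(JS)\}$.

\begin{assumption}[Approximation]\label{as:app}
$K^{-1}\sum_{k=1}^K\E\,\app_M(\QQ_k)\le\eta$.
\end{assumption}

The infimum over $\cG$ is inside the expectation. The class needs to represent only one posterior at a time, and the best guidance may depend on the measurement in an arbitrarily complicated way. The assumption involves only the exact posteriors, and not tilts of the learned samplers. It does not limit the number of modes: a product of $d$ bimodal laws has $2^d$ modes, but its score consists of $d$ univariate functions.

\subsection{Error bounds for the guided sampler}\label{sec:upper}

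The first result bounds the mass that is newly lost in one round. The bound does not involve the mass lost earlier.

\begin{lemma}[Oracle inequality for one round]\label{lem:round}
Suppose Assumption~\ref{as:dim} holds, and fix $Y_k$ and $g_{k-1}$. Let $A\subseteq\{W_k\le60ML_{g_{k-1}}\}$ satisfy $\QQ_k(A)\ge3/4$. Define the covered set $V_k=\{W_k\le22ML_{g_k}\}$. Then, over the randomness of round $k$, we have $\hat Z_k/Z_k\in[1/2,4]$ with probability at least $1-2e^{-\ell}$, and
\[
\E\,\QQ_k(A\setminus V_k)\le2\,\app_M(\QQ_k)+C\,\frac{MD\log(2n+1)}{n}+2e^{-\ell}.
\]
\end{lemma}

Let $\widehat\QQ$ be the law of the path returned by Algorithm~\ref{alg}, conditional on $y$ and on all the training randomness.

\begin{theorem}[Convergence without a condition number]\label{thm:main}
Suppose Assumptions~\ref{as:dim} and~\ref{as:app} hold, and let $y$ follow \eqref{eq:model}. Then
\[
\E\,\TV(\widehat\QQ,\QQ)\le\cE:=8K\eta+CK\Big\{\frac{MD\log(2n+1)}{n}+e^{-\ell}\Big\}.
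\]
In particular, let $0<\eps\le1/2$. Take $\ell\asymp\log\{(2+\cC)/\eps\}$ and $n\asymp(KMD/\eps)\log(KMD/\eps)$, with sufficiently large constants. If $\eta\le\eps/(16K)$, then $\cE\le\eps$. Training then uses
\[
\widetilde O(1+\cC)\ \text{rounds}\qquad\text{and}\qquad\widetilde O\Big(\frac{M(1+\cC)^2D}{\eps}\Big)\ \text{evaluations of }\cA ,
\]
and each generated sample costs $O(M\ell)$ further evaluations.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. They follow the hidden path $\omega^\star$ and show that, with high probability, it stays in the covered set in every round.

Proposition~\ref{prop:app} gives two ways to use the theorem. If the class has expected KL error at most $\eps/(16K)$, one can take $M=e$. If it satisfies only $\E\inf_g\{1+\chi^2(\QQ_k\|\PP^g)\}\le\Gamma$ for every $k$, one can take $M=16K\Gamma/\eps$. In the second case a fixed, misspecified class reaches every accuracy $\eps$ with $\widetilde O\{(1+\cC)^3\Gamma D/\eps^2\}$ evaluations.

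When the class is accurate at the final target, the rejection step can be removed. Draw $n$ paths from $\PP^{g_K}$, and let $\tilde Z$ be the average of $\min\{w_K/L_{g_K},120M\hat Z_K\}$ over them. Draw $n$ more, and thin them with the acceptance probability of the generation step. Let $\tilde g\in\cG$ minimize
$\sum_{i\ \mathrm{kept}}\varrho\big(\log\{w_K(\omega_i)/\tilde Z\}-\log L_g(\omega_i)\big)$
within an additive error of $1$.

\begin{corollary}[Pure guidance]\label{cor:pure}
Under the assumptions of Theorem~\ref{thm:main},
\[
\E\,\TV(\PP^{\tilde g},\QQ)\lesssim\cE+\E\,\app_1(\QQ)+\sqrt{M/n}.
\]
\end{corollary}

\begin{remark}[Other measurements]
Gaussian noise enters the proof only through Propositions~\ref{prop:bayes} and~\ref{prop:step}. The bound $\cE$ therefore holds for any data revealed in $K$ stages, provided that the likelihoods $w_k$ can be evaluated and satisfy the conclusion of Proposition~\ref{prop:step}. Also, if the law of $y$ has density at most $\lambda$ with respect to its law in \eqref{eq:model}, the expected error is at most $\lambda\cE$.
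\end{remark}

\subsection{Error bounds with an estimated reference score}\label{sec:end}

We now return to the setting of \citet{Chang26}. The data law $p_0$ is supported in $[-1,1]^d$. The process $(X_t)$ solves $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim p_0$, and has marginals $p_t$. Assume $T\ge1$, $T_0\le1/2$, $\tau\le1/2$, and
\[
\sum_{j<J}\tau\,\|\hat s(t_j,\cdot)-\nabla\log p_{T-t_j}\|^2_{L^2(p_{T-t_j})}\le T\eps_{\mathrm{ref}}^2 .
\]
The measurement is now $y=\cA(X_0)+\sigma\xi$, and $Y_k$ is again generated by \eqref{eq:bridge}. Let $q^k_t$ be the law of $X_t$ given $Y_k$. Up to a constant factor, the corresponding Doob function is $h_k^*(t,\cdot)=q^k_{T-t}/p_{T-t}$. Define
\begin{align*}
\eps_{\app}^2&=\max_{k\le K}\ \E\inf_{g\in\cG}\sum_{j<J}\tau\,\|g(t_j,\cdot)-\nabla\log h_k^*(t_j,\cdot)\|^2_{L^2(q^k_{T-t_j})},\\
\eps_0^2&=T\eps_{\mathrm{ref}}^2+de^{-T}+\frac{d^3T^2}{T_0^4J}+\sigma^{-2}\,\E\big|\cA(X_0)-\cA(\Psi(X_{T_0}))\big|^2 .
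\end{align*}
The terms of $\eps_0^2$ are the errors from the reference score, initialization, discretization and early stopping.

\begin{theorem}[End-to-end error]\label{thm:end}
In this setting, suppose Assumption~\ref{as:dim} holds. Run Algorithm~\ref{alg} with the ramp loss and $M=4$, and let $\hat q$ be the conditional law of the output $X$. Then
\[
\E\,\TV\big(\hat q,\Psi_\sharp q^K_{T_0}\big)\lesssim\eps_0+K\Big\{\eps_0^2+\eps_\app^2+\frac{D\log(2n+1)}{n}+e^{-\ell}\Big\}.
\]
The sampler \eqref{eq:sampler} with guidance $\tilde g$ satisfies the same bound with $\eps_\app+n^{-1/2}$ added.
\end{theorem}

The proof is in Appendix~\ref{app:end}. The law $\Psi_\sharp q^K_{T_0}$ is the true posterior after early stopping and post-processing. In the corresponding bound of \citet[Lemma 5.5]{Chang26}, the squared errors of the score and of the guidance are multiplied by $\kappa$. Here the factor is $K\lesssim1+\ell^2\cC$.

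\subsection{Minimax lower bounds}\label{sec:lower}

The lower bounds hold already for $d=m=R=1$, where $\cC=\log(1+\sigma^{-2})$. Let the reference process be a Brownian motion $(z_t)_{t\le1}$, and let $X=\Phi(z_1)$, with $\Phi$ the standard normal distribution function. Then $X$ is uniform on the unit interval. If $f$ is a positive step function with integral one, its Doob guidance $g=\partial_z\log\E\{f(X)\mid z_t=z\}$ has $L_g=f(X)$. Let $\cG_S$ be the class of these guidances for step functions with at most $S$ pieces.

Call $\cA:[0,1)\to[0,1)$ \emph{$D_0$-simple} if the preimage of every dyadic interval $[i2^{-j},(i+1)2^{-j})$ is a union of at most $D_0$ intervals. Such operators satisfy our assumptions.

\begin{lemma}\label{lem:simple}
Let $0<\sigma,\eta\le1/2$ and $D_0\ge1$. There is an $S$ such that, for every $D_0$-simple operator, $\cG_S$ satisfies Assumption~\ref{as:app} with $M=16$ and Assumption~\ref{as:dim} with $D\lesssim D_0\log(2\cC/\eta)$.
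\end{lemma}

In the next theorem, an algorithm knows $y$, $\sigma$, the reference process and the guidance class. It has unlimited computing power, may evaluate $\cA$ at up to $N$ adaptively chosen points, and returns one point $\hat X$. Its error at $y$ is the total variation distance between the law of $\hat X$ and the posterior of $X$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Evaluations.} Let $0<\eps\le1/16$, $\cC_0\ge1$, $D_0\ge30\,\cC_0$ and $\Lambda=\log(\cC_0D_0/\eps)$. Suppose $\cC_0\ge5\Lambda$. There is a $\sigma\le1/2$ with $\cC\le\cC_0$ such that every algorithm with expected error at most $\eps$ on all $D_0$-simple operators has
\[
N\ge c\,\frac{\cC_0^2D_0}{\eps\Lambda^2}.
\]
\item \emph{Rounds.} Let $\sigma=2^{-H-3}$ for an integer $H\ge1$. Suppose an algorithm evaluates $\cA$ in $r\ge1$ batches of at most $n$ points, and has expected error at most $1/4$ on all $1$-simple operators. Then $r\log(2n)\ge c\,\cC$.
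\item \emph{Worst-case measurements.} Let $\sigma^{-2}=16H$ for an integer $H\ge3$, and let $y=1/2$. There is a family of $2$-simple operators with $\kappa=e^{2H}$, all of whose posteriors are represented exactly by $\cG_3$, such that error at most $1/4$ at $y$ on the whole family requires $N\ge\kappa^{1/3}/2$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. By Lemma~\ref{lem:simple} and Theorem~\ref{thm:main}, Algorithm~\ref{alg} solves the instances of part (i) with $\widetilde O(\cC_0^2D_0/\eps)$ evaluations. In the stated parameter range and for constant $M$, the minimax cost is therefore $\widetilde\Theta(\cC^2D/\eps)$.

The two factors of $\cC$ have different sources. The hard instance reveals the signal in about $\cC$ stages, and one evaluation can test only one stage. Each stage may hide a mode of the final posterior, with probability about $\eps/\cC$, in one of about $\cC D/\eps$ places. Nothing indicates which stage does so, and a constant fraction of the stages must be searched.

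\begin{remark}[Intermediate posteriors]
Assumption~\ref{as:app} cannot be restricted to $k=K$. Suppose $\cA$ assigns distinct values to $2^H$ equal cells in a uniformly random order, and $\sigma$ is small. The final posterior is then essentially uniform on one cell, but finding that cell takes order $2^H$ evaluations. The hardness result of \citet{Gupta24} rests on a cryptographic version of this obstruction.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For typical measurements, a guidance class that represents the posteriors at all noise levels can be trained at polynomial cost, even when the condition number is exponential. Sequential Doob's matching does this with the minimax number of evaluations and rounds, up to logarithmic factors. The guarantee is an average over measurements, and Theorem~\ref{thm:lower}(iii) shows that it cannot extend to every tilt. For neural networks, it assumes that the empirical risk can be minimized. The cost of that optimization, and the practical performance of the method, are not addressed here.

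\appendix
\section*{Outline of Appendices}

Appendix~\ref{app:anneal} treats the annealing path and Appendix~\ref{app:method} the approximation error. Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:end} transfers them to the data distribution. Appendix~\ref{app:lower} proves the lower bounds.

\section{Derivations in Section~\ref{sec:anneal}}\label{app:anneal}

Write $\va^\star=\va(\omega^\star)$.

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Let $(B_s)$ be a Brownian motion in $\R^m$ independent of $\omega^\star$. The pair $(\omega^\star,s_K\va^\star+B_{s_K})$ has the law of $(\omega^\star,y/\sigma^2)$. Given this pair, $s\mapsto s\va^\star+B_s$ is a Brownian bridge, whose backward transitions are \eqref{eq:bridge}. We may therefore assume that
\begin{equation}\label{eq:obs}
Y_k=s_k\va^\star+B_{s_k},\qquad0\le k\le K .
\end{equation}
Given $\omega^\star=\omega$, the law of $(Y_1,\dots,Y_k)$ has density $w_k(\omega)$ with respect to that of $(B_{s_1},\dots,B_{s_k})$. By Bayes' rule, $\omega^\star$ has conditional law $\QQ_k$ given $Y_1,\dots,Y_k$. The seeds of the rounds are independent of $(\omega^\star,Y_1,\dots,Y_K)$, so conditioning on them changes nothing. Finally, both $\E\,\QQ_k(A)$ and $\E\,\QQ_K(A)$ equal $\Pr(\omega^\star\in A)$.
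\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $s=s_{k-1}$, $\Delta=s_k-s$ and $G=B_{s_k}-B_s$. Define
\[
v=\int|\va-\va^\star|^2\,d\QQ_{k-1},\qquad\bar\va=\int\va\,d\QQ_{k-1}.
\]
By \eqref{eq:obs},
\[
\frac{W_{k-1}(\omega^\star)}{W_k(\omega^\star)}=\int\exp\Big(\langle G,\va-\va^\star\rangle-\frac\Delta2|\va-\va^\star|^2\Big)\,d\QQ_{k-1}.
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\frac{W_k(\omega^\star)}{W_{k-1}(\omega^\star)}\le\langle G,\va^\star-\bar\va\rangle+\frac{\Delta v}2 .
\end{equation}

Let $\omega'\sim\QQ_{k-1}$ be conditionally independent of $\omega^\star$ given $Y_{k-1}$. The pairs $(\omega',Y_{k-1})$ and $(\omega^\star,Y_{k-1})$ have the same law. Hence, for any function $\phi$,
\[
\|v\|_{L^\ell}\le\|\va(\omega')-\va^\star\|_{L^{2\ell}}^2\le4\|\va^\star-\phi(Y_{k-1})\|_{L^{2\ell}}^2 .
\]
Take $\phi=\va_0$, or $\phi=Y_{k-1}/s$ when $s>0$. The $\ell$-th moment of a $\chi^2_m$ variable is at most $(m+2\ell)^\ell$. Therefore
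\[
\|v\|_{L^\ell}\le4\min\Big(R^2,\frac{m'}s\Big)\le\frac8{R^{-2}+s/m'} .
\]
By \eqref{eq:schedule}, $R^{-2}+s_k/m'$ exceeds $R^{-2}+s/m'$ by a factor of at most $e^{1/(128\ell m')}\le1+1/(64\ell m')$. Thus $\Delta\le(R^{-2}+s/m')/(64\ell)$, and $\Delta\|v\|_{L^\ell}\le1/(8\ell)$. By Markov's inequality, $\Delta v\le e/(8\ell)$ with probability at least $1-e^{-\ell}$.

Given $(\omega^\star,Y_{k-1})$, the inner product in \eqref{eq:jensen} is a centered Gaussian with variance at most $\Delta v$. It is at most $\sqrt{2\ell\Delta v}$ with probability at least $1-e^{-\ell}$. When both events hold, the right side of \eqref{eq:jensen} is at most $\sqrt e/2+e/16<1$.
\end{proof}

\section{Derivations in Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
Let $U=dQ/d\PP^g$. The first bound follows from $(\log x)_+\le x$ and $\int U\,dQ=1+\chi^2(Q\|\PP^g)$. For the second, integrate $U(\log U-1)_+\le U\log U-U+1$ against $\PP^g$.

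For the ramp loss with $M=4$, the integral is at most $Q(U>4)$. On this event $(1-U^{-1/2})^2\ge1/4$, so $Q(U>4)\le4\Hel^2(Q,\PP^g)$. The last bound follows from
\begin{equation}\label{eq:tv}
\TV(Q,\PP^g)=\int(1-U^{-1})_+\,dQ,\qquad(1-e^{-u})_+\le\min(u_+,1)\le2(1-e^{-u})_+ .
\end{equation}
\end{proof}

\section{Derivations in Section~\ref{sec:upper}}\label{app:upper}

\subsection{The regression step}

We use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{Boucheron05}, combined with Sauer's lemma. If $P_n$ is the empirical measure of $n$ independent draws from $P$, and $\mathcal B$ is a class of sets of VC dimension at most $D$, then for all $x>0$,
\[
\Pr\big\{P(E)-P_n(E)>\sqrt{xP(E)}\ \text{for some }E\in\mathcal B\big\}\le4(2n+1)^De^{-nx/4}.
\]
If $P(E)-2P_n(E)>x$, then $P(E)-P_n(E)>\{P(E)+x\}/2\ge\sqrt{xP(E)}$. Integrating the tail bound gives
\begin{equation}\label{eq:vc}
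\E\sup_{E\in\mathcal B}\{P(E)-2P_n(E)\}_+\le\frac4n\{D\log(2n+1)+\log(4e)\}\le\frac{16D\log(2n+1)}n .
\end{equation}

\begin{lemma}\label{lem:fit}
Suppose Assumption~\ref{as:dim} holds. Fix a real function $\psi$ on paths, and put $u_g=\psi-\log L_g$. Draw $n$ paths from a law $P'$, keep each independently with probability $\alpha(\omega)$, and let $d\mu=\alpha\,dP'$. If $\hat g$ minimizes $\sum_{i\ \mathrm{kept}}\varrho(u_g(\omega_i))$ over $\cG$ within an additive error of $1$, then
\[
\E\int\min\{(u_{\hat g})_+,1\}\,d\mu\le2\inf_{g\in\cG}\int\varrho(u_g)\,d\mu+\frac{18D\log(2n+1)}n .
\]
\end{lemma}

\begin{proof}
Let $\mu_n=n^{-1}\sum_{i\ \mathrm{kept}}\delta_{\omega_i}$. Regard each path, together with the indicator that it is kept, as one observation. For fixed $t$, the sets $\{\text{kept and }u_g\ge t\}$, $g\in\cG$, have VC dimension at most $D$. Apply \eqref{eq:vc} and integrate over $t\in(0,1)$. Since $\int_0^1\one\{u\ge t\}\,dt=\min(u_+,1)\le\varrho(u)$, we obtain
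\[
\E\int\min\{(u_{\hat g})_+,1\}\,d\mu\le2\,\E\int\varrho(u_{\hat g})\,d\mu_n+\frac{16D\log(2n+1)}n .
\]
For any fixed $g$, we have $\int\varrho(u_{\hat g})\,d\mu_n\le\int\varrho(u_g)\,d\mu_n+1/n$. The right side has expectation $\int\varrho(u_g)\,d\mu+1/n$.
\end{proof}

\subsection{One round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Step 1. The normalizing constant.}
Under $\PP^{g_{k-1}}$, the variable $U=W_k/L_{g_{k-1}}$ has mean one. By Markov's inequality, a block average of $U$ exceeds $4$ with probability at most $1/4$. The variable $U\one_A$ lies in $[0,60M]$ and has mean in $[3/4,1]$, so its variance is at most $60M$. By Chebyshev's inequality, a block average of $U$ is below $1/2$ with probability at most $16\cdot60M/(4000M)\le1/4$. By Hoeffding's inequality, the median of $8\ell+1$ blocks violates each of the two bounds with probability at most $e^{-\ell}$. This proves the first claim.

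\emph{Step 2. The thinned measure.}
Condition on a value of $\hat Z_k$ in $[Z_k/2,4Z_k]$, and put
\[
\theta=\frac{Z_k}{120M\hat Z_k}\in\Big[\frac1{480M},\frac1{60M}\Big].
\]
The measure $\mu$ of Lemma~\ref{lem:fit} has density $\min(L_{g_{k-1}},\theta W_k)$ with respect to $\PP$. On $A$ we have $\theta W_k\le L_{g_{k-1}}$. Hence
\begin{equation}\label{eq:sandwich}
\theta\,\one_A\,\QQ_k\le\mu\le\theta\,\QQ_k .
\end{equation}

\emph{Step 3. The fit.}
Apply Lemma~\ref{lem:fit} with $\psi=\log\{w_k/(2M\hat Z_k)\}$. The bounds on $\hat Z_k$ give
\[
\log\frac{W_k}{8ML_g}\le u_g\le\log\frac{W_k}{ML_g}.
\]
Outside $V_k$, the lower bound gives $u_{g_k}>\log(22/8)>1$. By \eqref{eq:sandwich}, the left side in Lemma~\ref{lem:fit} is therefore at least $\theta\,\E\,\QQ_k(A\setminus V_k)$. By the upper bound and \eqref{eq:sandwich}, the infimum on the right side is at most $\theta\,\app_M(\QQ_k)$. Divide by $\theta$, and add the failure probability of Step 1.
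\end{proof}

\subsection{Accumulation of errors}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1. The event of a first loss.}
Let $V_k=\{W_k\le22ML_{g_k}\}$ for $0\le k\le K$, so that $V_0$ contains every path. For $k\ge1$, define
\[
G_k=\{W_k\le eW_{k-1}\},\qquad A_k=V_{k-1}\cap G_k .
\]
The set $A_k$ is $\cH_k^-$-measurable. Since $22e<60$, it is contained in $\{W_k\le60ML_{g_{k-1}}\}$. Let $k_*$ be the first $k$ with $\QQ_k(A_k)<3/4$, or $K+1$ if there is none. The events $\{k_*=k\}$ and $\{k_*>k\}$ belong to $\cH_k^-$. Define
\[
F=\bigcup_{k=1}^K\{\omega^\star\notin G_k\}\ \cup\ \bigcup_{k=1}^K\{k<k_*,\ \omega^\star\in A_k\setminus V_k\}.
\]
By Proposition~\ref{prop:bayes},
\[
\Pr(k<k_*,\ \omega^\star\in A_k\setminus V_k)=\E\big[\one\{k<k_*\}\,\QQ_k(A_k\setminus V_k)\big].
\]
On $\{k<k_*\}$, Lemma~\ref{lem:round} applies conditionally on $\cH_k^-$. Together with Proposition~\ref{prop:step}, it gives
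\begin{equation}\label{eq:F}
\Pr(F)\le2K\eta+CK\,\frac{MD\log(2n+1)}n+4Ke^{-\ell}.
\end{equation}

\emph{Step 2. Removing the stopping time.}
We claim that, outside $F$, we have $\omega^\star\in A_k$ for all $k\le\min(k_*,K)$. For $k=1$ this holds because $A_1=G_1$. If $\omega^\star\in A_k$ and $k<\min(k_*,K)$, then $\omega^\star$ lies in both $V_k$ and $G_{k+1}$, hence in $A_{k+1}$. This proves the claim.

For $k\le K$, Proposition~\ref{prop:bayes} and the definition of $k_*$ now give
\[
\tfrac14\Pr(k_*=k)\le\Pr(k_*=k,\ \omega^\star\notin A_k)\le\Pr(F,\ k_*=k).
\]
Likewise, outside $F$, the event $k_*>K$ implies $\omega^\star\in V_K$. With $u=1-\QQ(V_K)$, this gives
\[
\E[u\,\one\{k_*>K\}]\le\Pr(F,\ k_*>K).
\]
Let $O$ be the event that $k_*>K$ and $\hat Z_K/Z_K\in[1/2,4]$. By the last two displays and Lemma~\ref{lem:round},
\begin{equation}\label{eq:O}
\Pr(O^c)+2\,\E[u\one_O]\le4\Pr(F)+2e^{-\ell}.
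\end{equation}

\emph{Step 3. Generation.}
Work on $O$, and let $\theta=Z_K/(120M\hat Z_K)$. The law of one proposal, restricted to acceptance, is the measure $\mu$ with density $\min(L_{g_K},\theta W_K)$. As in \eqref{eq:sandwich},
\begin{equation}\label{eq:final}
\theta\,\one_{V_K}\QQ\le\mu\le\theta\,\QQ .
\end{equation}
The normalized measure therefore dominates $\one_{V_K}\QQ$, and is within $u$ of $\QQ$ in total variation. If $u\le1/2$, each proposal is accepted with probability at least $1/(960M)$, so all proposals are rejected with probability at most $e^{-\ell}$. Whether or not $u\le1/2$, we conclude that $\TV(\widehat\QQ,\QQ)\le2u+e^{-\ell}$ on $O$. By \eqref{eq:O},
\[
\E\,\TV(\widehat\QQ,\QQ)\le4\Pr(F)+3e^{-\ell},
\]
and \eqref{eq:F} gives the stated bound. Training uses $K\{n+O(M\ell)\}$ evaluations, and $K\le1+384\ell^2\cC$. The remaining claims follow by substitution.
\end{proof}

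\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Condition on $\cH_K$ and work on $O$, with $\theta$, $\mu$ and $u$ as in \eqref{eq:final}. The ratio $z=\tilde Z/Z_K$ is an average of $n$ independent variables with values in $(0,1/\theta]$ and mean in $[1-u,1]$. Hence $\E|z-1|\le u+\sqrt{480M/n}$.

Condition also on $z$, and put $u_g=\log\{W_K/(zL_g)\}$. Both losses are $1$-Lipschitz. By \eqref{eq:tv} and \eqref{eq:final},
\[
\TV(\QQ,\PP^{\tilde g})\le|\log z|+u+\theta^{-1}\int\min\{(u_{\tilde g})_+,1\}\,d\mu ,
\]
and $\inf_g\int\varrho(u_g)\,d\mu\le\theta\{\app_1(\QQ)+|\log z|\}$. By Lemma~\ref{lem:fit}, the conditional expectation of $\TV(\QQ,\PP^{\tilde g})$ is at most
\[
3|\log z|+u+2\,\app_1(\QQ)+C\,\frac{MD\log(2n+1)}n .
\]
Total variation is at most one, so the first term may be replaced by $\min(1,3|\log z|)\le6|z-1|$. Take expectations and use \eqref{eq:O}.
\end{proof}

\section{Derivations in Section~\ref{sec:end}}\label{app:end}

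We recall the standard path-space bound. Let $q_0$ be any law on $[-1,1]^d$. Start the Ornstein--Uhlenbeck process from $q_0$, and let $\widetilde Q$ be the law of $(X_{T-t_j})_{j\le J}$. Girsanov's theorem, in the form used by \citet{Chen23}, gives
\[
\KL(\widetilde Q\|\PP^g)\le\KL(q_T\|\cN(0,I_d))+\sum_{j<J}\int_{t_j}^{t_{j+1}}\E\big|\nabla\log q_{T-t}(X_{T-t})-(\hat s+g)(t_j,X_{T-t_j})\big|^2dt .
\]
Steps 1 and 3 of the proof of Lemma 5.5 in \citet{Chang26} bound the initialization and discretization terms, using only the support of $q_0$. They yield
\begin{equation}\label{eq:path}
\KL(\widetilde Q\|\PP^g)\lesssim de^{-T}+\frac{d^3T^2}{T_0^4J}+\sum_{j<J}\tau\,\|(\hat s+g)(t_j,\cdot)-\nabla\log q_{T-t_j}\|^2_{L^2(q_{T-t_j})}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
\emph{Step 1. Two joint laws.}
Let $\Pi_k$ be the law of $(Y_k,\omega^\star)$ under \eqref{eq:model}. Let $\widetilde\Pi_k$ be the law of $(Y_k,(X_{T-t_j})_{j\le J})$ when $y=\cA(X_0)+\sigma\xi$. Disintegrate them with respect to $Y_k$, as $\Pi_k=\nu_k\otimes\QQ_k$ and $\widetilde\Pi_k=\tilde\nu_k\otimes\widetilde\QQ_k$.

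Given the path, $Y_k$ has law $\cN(s_k\cA(\Psi(z_J)),s_kI_m)$ under $\Pi_k$. Under $\widetilde\Pi_k$, its law is a mixture of the laws $\cN(s_k\cA(X_0),s_kI_m)$. Use the chain rule, the convexity of $\KL$, and \eqref{eq:path} with $q_0=p_0$ and $g=0$. Since $s_k\le\sigma^{-2}$, we obtain
\begin{equation}\label{eq:joint}
\KL(\widetilde\Pi_k\|\Pi_k)\lesssim\eps_0^2 .
\end{equation}

\emph{Step 2. The approximation error.}
Let $g=g(Y_k)$ attain the infimum in the definition of $\eps_\app$ within $\eps_0^2$. Apply \eqref{eq:path} to $q^k_0$, and use $\nabla\log q^k_{T-t}=\nabla\log p_{T-t}+\nabla\log h^*_k(t,\cdot)$. The average of $q^k_t$ over $Y_k\sim\tilde\nu_k$ is $p_t$. The reference score error therefore averages to at most $T\eps_{\mathrm{ref}}^2$, and
\[
\KL(\widetilde\Pi_k\|\tilde\nu_k\otimes\PP^g)=\E_{\tilde\nu_k}\KL(\widetilde\QQ_k\|\PP^g)\lesssim\eps_0^2+\eps_\app^2 .
\]
By the triangle inequality and \eqref{eq:joint},
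\[
\Hel(\Pi_k,\nu_k\otimes\PP^g)\le\Hel(\Pi_k,\widetilde\Pi_k)+\Hel(\widetilde\Pi_k,\tilde\nu_k\otimes\PP^g)+\Hel(\tilde\nu_k,\nu_k)\lesssim\eps_0+\eps_\app .
\]
The square of the left side is $\E_{\nu_k}\Hel^2(\QQ_k,\PP^g)$. By Proposition~\ref{prop:app}, Assumption~\ref{as:app} holds with $M=4$ and $\eta\lesssim\eps_0^2+\eps_\app^2$. The same proposition gives $\E_{\nu_K}\app_1(\QQ)\lesssim\eps_0+\eps_\app$.

\emph{Step 3. Conclusion.}
Theorem~\ref{thm:main} and Corollary~\ref{cor:pure} bound the distance to $\QQ_K$ on average over $\nu_K$. Averaging over $\tilde\nu_K$ instead adds at most $\TV(\nu_K,\tilde\nu_K)\lesssim\eps_0$. Moreover,
\[
\E_{\tilde\nu_K}\TV(\QQ_K,\widetilde\QQ_K)=\TV(\tilde\nu_K\otimes\QQ_K,\widetilde\Pi_K)\le\TV(\tilde\nu_K,\nu_K)+\TV(\Pi_K,\widetilde\Pi_K)\lesssim\eps_0 .
\]
Finally, $\Psi(z_J)$ has law $\Psi_\sharp q^K_{T_0}$ under $\widetilde\QQ_K$.
\end{proof}

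\section{Derivations in Section~\ref{sec:lower}}\label{app:lower}

Write $X^\star=X(\omega^\star)$, which is uniform on the unit interval.

\subsection{Simple operators}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
\emph{Step 1. Pseudo-dimension.}
Suppose the functions $\log f$ shatter $2S$ points $(x_i,t_i)$. Sort the points by $x_i$ and group them into $S$ consecutive pairs. In each pair, require $\log f>t$ at the point with the larger threshold and $\log f\le t$ at the other. Then $f$ changes value within every pair, so it has more than $S$ pieces. Hence $D\le2S$.

\emph{Step 2. The approximating density.}
Put $\delta=\{\eta/(2\cC)\}^2$ and $r^2=2\log(1/\delta)$, so that $r\ge2$. Fix $k\ge1$. Write $s=s_k$ and $\bar y=Y_k/s=\cA(X^\star)+\xi/\sqrt s$, where $\xi$ is standard normal. Then $W_k(x)=\phi(\cA(x))/Z$, where $\phi(v)=e^{-s(v-\bar y)^2/2}$ and $Z=\int_0^1\phi(\cA(x))\,dx$.

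Choose a dyadic length $\lambda$ with $1/(2r)<\lambda\sqrt s\le1/r$. At most $4r^2+2\le5r^2$ dyadic intervals of this length meet the window $\{v:|v-\bar y|\le r/\sqrt s\}$. On each of them, $\log\phi$ varies by at most $(r+1/r)/r\le2$. On each such interval, let $\tilde\phi$ equal the infimum of $\phi$ there, and let $\tilde\phi=0$ elsewhere. Define
\[
f=\frac12+\frac{\tilde\phi\circ\cA}{2\int_0^1\tilde\phi(\cA(x))\,dx},
\]
or $f=1$ if the integral vanishes. Since $\cA$ is $D_0$-simple, $f$ has at most $S=\lceil10r^2D_0\rceil+1$ pieces.

\emph{Step 3. The error.}
We have $\tilde\phi\le\phi$ everywhere and $\phi\le e^2\tilde\phi$ on the window. Thus $W_k/f\le2e^2<16$ at almost every $x$ that $\cA$ maps into the window. Elsewhere $W_k/f\le2W_k$. Consequently,
\[
\E\,\app_{16}(\QQ_k)\le\E\big[\one\{|\xi|>r\}\log\{1+W_k(X^\star)\}\big].
\]
Let $\varphi_s$ be the density of $\cN(0,1/s)$. Then
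\[
\E\,W_k(X^\star)=\int\frac{\int_0^1\varphi_s(t-\cA(x))^2dx}{\int_0^1\varphi_s(t-\cA(x))\,dx}\,dt\le\int\sup_{v\in[0,1]}\varphi_s(t-v)\,dt\le1+\sigma^{-1}.
\]
Also $\Pr(|\xi|>r)\le\delta$, and $p\mapsto p\log(1+a/p)$ is increasing for $a>0$. Jensen's inequality bounds the error by
\[
\delta\log\frac{2+\sigma^{-1}}\delta\le\delta\,\cC+\sqrt\delta\le\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Given $\cA$ and $y$, the point $X^\star$ has the posterior law. Hence, for any set $E$ determined by $(\cA,y)$, the expected error of an algorithm is at least
\begin{equation}\label{eq:test}
\Pr(X^\star\in E)-\Pr(\hat X\in E).
\end{equation}
In each part we draw $\cA$ at random, independently of $X^\star$.

\begin{proof}[Proof of part (i)]
\emph{Step 1. The construction.}
Put $H=\lfloor\cC_0/(5\Lambda)\rfloor\ge1$ and $\rho=16\eps/H$. Let $B$ be the largest power of two with $\rho B\le D_0/5$. Put $D_1=\rho B$ and $\sigma=B^{-H-1}$. The hypotheses give $D_0\ge150\Lambda>400$, and therefore
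\[
\frac{D_0}{10}<D_1\le\frac{D_0}5,\qquad B>\frac{D_0H}{160\eps}\ge\frac2\eps,\qquad\log B\le\Lambda .
\]
In particular, $\cC\le(2H+3)\log B\le5H\Lambda\le\cC_0$.

Write $x\in[0,1)$ in base $B$, with digits $x_1,x_2,\dots$. Independently for each word of length between $1$ and $H$, \emph{mark} the word with probability $\rho$ and give it an independent uniform \emph{label} in $\{0,\dots,B-1\}$. Define a word $a(x)$ of length $H$ as follows. If no prefix of $x$ is marked, set $a(x)=x_{1:H}$. Otherwise, let $x_{1:j}$ be the shortest marked prefix, and obtain $a(x)$ from $x_{1:H}$ by replacing $x_j$ with the label of $x_{1:j}$. Set
\[
\cA(x)=\sum_{j=1}^Ha_j(x)B^{-j}.
\]

For a word $b$ of length $H$, call the word $(b_1,\dots,b_{j-1},i)$ a \emph{neighbor} of $b$ if $i\ne b_j$. Call this neighbor a \emph{hit} if it is marked and has label $b_j$. The $H(B-1)$ neighbors are hits independently, each with probability $\rho/B$. Let $n(b)$ be the number of hits, so that $\E\,n(b)\le H\rho\le1$.

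If $a(x)=b$ and $x_{1:H}\ne b$, then $x$ begins with a hit, and its later digits up to position $H$ agree with $b$. Thus at most $1+n(b)$ words of length $H$ are mapped to $b$.

\emph{Step 2. The operator is simple with high probability.}
A dyadic interval $I\subsetneq[0,1)$ of length at least $B^{-H}$ has the form $\{x:x_{1:j-1}=v,\ x_j\in I'\}$. Here $j\le H$, $v$ is a word, and $I'$ is a range of consecutive digits. Let $n'(v)$ be the number of marked one-digit extensions of $v$, and let $b$ be any extension of $v$ to length $H$. We split $\cA^{-1}(I)$ into two parts.
\begin{itemize}
\item The part with $x_{1:j-1}=v$ is either empty or is obtained from $I$ by adding or removing at most $n'(v)$ intervals.
\item Every point of the part with $x_{1:j-1}\ne v$ begins with a hit of $b$. Each hit contributes at most one interval.
\end{itemize}
Hence $\cA^{-1}(I)$ is a union of at most $1+n'(v)+n(b)$ intervals. A shorter dyadic interval has either an empty preimage or the same preimage as an interval of length $B^{-H}$.

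Each $n'(v)$ and $n(b)$ is binomial with mean at most $D_1$. By Chernoff's bound, it exceeds $2D_1$ with probability at most $e^{-D_1/3}$. Since $1+4D_1\le D_0$, the operator fails to be $D_0$-simple with probability at most
\[
2B^He^{-D_1/3}\le2e^{\cC_0/5-\cC_0}\le2e^{-4\Lambda}\le\eps .
\]

\emph{Step 3. Hits are hard to find.}
Let $b^\star=a(X^\star)$. Count the output $\hat X$ as one more query. Let $F$ be the event that one of the $N+1$ queries begins with a hit of $b^\star$.

Consider first an auxiliary experiment in which $b^\star$ is uniform and independent of the marks and labels, and $y=\sum_jb^\star_jB^{-j}+\sigma\xi$ as before. Condition on $b^\star$, on $\xi$, on the seed of the algorithm, and on the marks and labels of all words that are not neighbors of $b^\star$. Every point begins with at most one neighbor of $b^\star$. Each query therefore inspects at most one new neighbor, which is a hit with probability $\rho/B$. So $F$ has probability at most $(N+1)\rho/B$. When the first hit is found, the uninspected neighbors still have their original law. Hence $\E\{1+n(b^\star)\mid F\}\le2+H\rho\le3$.

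By Step 1, the true joint law of the marks, the labels and $b^\star$ has density at most $1+n(b^\star)$ with respect to the auxiliary law. In the true experiment, therefore,
\[
\Pr(F)\le\frac{3(N+1)\rho}B .
\]

\emph{Step 4. Conclusion.}
Let $\hat b$ be the word whose value is nearest to $y$. Then $\Pr(\hat b\ne b^\star)\le\Pr(|\xi|\ge B/2)\le4/B^2\le\eps/2$. Take
\[
E=\{x:a(x)=\hat b,\ x_{1:H}\ne\hat b\}.
\]
Since $H\rho\le1$ and $B\ge32$,
\[
\Pr\{a(X^\star)\ne X^\star_{1:H}\}=\{1-(1-\rho)^H\}(1-1/B)\ge H\rho/2=8\eps .
\]
Thus $\Pr(X^\star\in E)\ge8\eps-\eps/2$, while $\Pr(\hat X\in E)\le\Pr(F)+\eps/2$.

Suppose $N+1\le HB/12$. Then $\Pr(F)\le4\eps$, and by \eqref{eq:test} the error averaged over $\cA$ is at least $3\eps$. Operators that are not $D_0$-simple contribute at most $\eps$ to this average. So some $D_0$-simple operator has expected error at least $2\eps$, which is a contradiction. Therefore
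\[
N>\frac{HB}{12}-1\ge\frac{HB}{24}\ge\frac{H^2D_0}{3840\,\eps},
\]
and $H\ge\cC_0/(10\Lambda)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
Use binary digits. Let $\pi(v)$ be independent fair bits, indexed by the words $v$ of length less than $H$. Set
\[
a_j(x)=x_j\oplus\pi(x_{1:j-1}),\qquad\cA(x)=\sum_{j=1}^Ha_j(x)2^{-j}.
\]
The map $a$ permutes the prefixes of each length. Hence $\cA$ is $1$-simple, and $b^\star=a(X^\star)$ is independent of $\pi$. Reveal $b^\star$ to the algorithm, and count its output as batch $r+1$.

Let $H_i\le H$ be the length of the longest common prefix of $X^\star_{1:H}$ and a point queried in the first $i$ batches, with $H_0=0$. The answers to these batches reveal exactly the values of $\pi$ at the prefixes of the queried points. These values and $b^\star$ determine $H_i$, and the other values of $\pi$ remain independent fair bits. Since $X^\star_j=b^\star_j\oplus\pi(X^\star_{1:j-1})$, the digits $X^\star_j$ with $H_i+2\le j\le H$ are conditionally independent and uniform.

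A union bound gives $\Pr(H_{i+1}\ge H_i+1+t)\le n2^{-t}$ for integers $t\ge1$. Therefore
\[
\E(H_{i+1}-H_i)\le1+\sum_{t\ge1}\min(1,n2^{-t})\le\log_2(8n).
\]
By Markov's inequality, $\Pr\{a(\hat X)=b^\star\}\le(r+1)\log_2(8n)/H$.

Let $\hat b$ be the word whose value is nearest to $y$. Then $\Pr(\hat b\ne b^\star)\le\Pr(|\xi|\ge4)\le1/16$. Apply \eqref{eq:test} with $E=\{x:a(x)=\hat b\}$. The expected error is at least $7/8-(r+1)\log_2(8n)/H$. If it is at most $1/4$, then $(r+1)\log_2(8n)\ge H/2$. Since $\cC\le2(H+3)\le8H$, the claim follows.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $\cA=\frac12\one_I$, where $I$ is a uniformly random dyadic interval of length $2^{-H}$. For every measurement and every noise level, the posterior density has at most three pieces. At $y=1/2$, the likelihood on $I$ is $e^{1/(8\sigma^2)}=e^{2H}$ times its value elsewhere. Thus $\kappa=e^{2H}$, and $I$ has posterior mass at least $1-2^{-H}$.

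All evaluations return zero until a point of $I$ is queried. Hence $\Pr(\hat X\in I)\le(N+1)2^{-H}$, and the error averaged over $I$ is at least $1-(N+2)2^{-H}$. Error at most $1/4$ therefore requires $N\ge\frac34\,2^H-2\ge2^{H-1}\ge\kappa^{1/3}/2$.
\end{proof}

\end{document}
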